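# Quantized Decentralized Optimization: A Short Convergence Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovalev, Koloskova, Jaggi, Richtárik and Stich proposed a primal-dual method for decentralized optimization with quantized messages, and stated rates for four variants on arbitrary networks. We show that their main theorem is false as stated: with the prescribed stepsizes, three of the variants can diverge in mean square on quadratic problems. We repair the method by adding to the local objectives quadratic terms that sum to zero, which changes neither the problem nor the communication cost. One short Lyapunov argument then gives all four claimed rates on every connected network. The same argument gives these rates for the unmodified method on vertex-transitive, bounded-degree and well-conditioned networks.

## 1 Introduction

We study the problem

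$$
\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where each smooth, strongly convex $f_i$ belongs to one node of a network, and neighbors exchange quantized vectors.

Kovalev et al. (2020) gave an algorithm for (1) with four options: dual gradients (A), primal gradients (B), stochastic gradients (C) and variance-reduced gradients (D). Their main result is Theorem 5, in the numbering of the arXiv version. For options A and B it asserts the complexity

$$
\mathcal O\Big(\big(\omega+\kappa(\rho+\omega\rho_\infty)\big)\log\tfrac1\epsilon\Big),
$$

and it has analogous bounds for C and D. Here $\kappa$ and $\rho$ are the condition numbers of the functions and of the network. The quantization variance $\omega$ multiplies only a graph parameter $\rho_\infty$, which can be far smaller than $\rho$.

Our aim is a simpler proof of this theorem. **The literal statement is false, so we prove it in corrected form.** Our results are as follows.

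- **(a)** After a one-line change to the local update, which we call *balancing*, all four claimed rates hold on every connected network and for every unbiased quantizer (Theorem 3).
- **(b)** The unmodified algorithm has the same rates with $\rho_\infty$ multiplied by an explicit graph parameter. This parameter is $\mathcal O(1)$ on rings, tori, hypercubes, complete graphs and graphs of bounded degree (Theorem 3 and Remark 2).
- **(c)** Some correction is unavoidable. Whatever constants are used in the dual stepsize, the unmodified options B, C and D can diverge (Theorem 4).

The proof of (a) and (b) consists of Lemma 1 and Appendix A. It uses one Lyapunov argument where the original uses four, and it replaces the original entrywise covariance calculation by one orthogonality identity. It does not depend on the counterexample.

## 2 Related Work

The uncompressed method is the primal-dual gradient method, for which Alghunaim and Sayed (2020) gave a short analysis. From them and from Kovalev et al. (2020) we take the shape of the Lyapunov function and the device of squaring the primal update. We know of no other proof of the $\rho_\infty$ rate, and of no earlier correction.

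**Quantization.** Quantizing the difference to a learned reference vector, and the estimate (8) for that vector, go back to DIANA (Mishchenko et al., 2019). Other linearly convergent compressed methods include LEAD and Prox-LEAD (Liu et al., 2020; Li et al., 2021) and compressed gradient tracking (Liao et al., 2021). The bound for LEAD contains the term $\omega\kappa\rho$.

**Variance Reduction.** We describe all gradient estimators by one second-moment inequality, following Gorbunov et al. (2020). Its verification for option D is the usual one for loopless SVRG (Kovalev, Horváth and Richtárik, 2020).

**Effective Resistances.** Resistances enter the rates of the edge-sampling method of Hendrikx et al. (2018). On unweighted graphs, our parameter $r_i$ is an affine function of the resistance curvature of Devriendt and Lambiotte (2022). The first part of Lemma 1 is essentially the theorem of Foster (1949). Scaman et al. (2017, Section 4.3) use zero-sum quadratics to equalize strong convexity across nodes. We use their device to move strong convexity towards the nodes whose quantization noise is most harmful.

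## 3 Setup

### 3.1 Regularity Assumptions

Let $x^\star$ solve (1), and write $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Our assumptions are those of Kovalev et al. (2020).

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth. We put $\kappa=L/\mu$.

We use the standard consequence $\|\nabla f_i(x)-\nabla f_i(y)\|^2\le 2LB_{f_i}(x,y)$ (Nesterov, 2004, Theorem 2.1.5).

**Assumption 2.** In option C the stochastic gradients are unbiased, and for all $x,y$,

$$
\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(y,\xi)\|^2\le 2LB_{f_i}(x,y),\qquad 
\mathbb E\|\nabla f_i(x^\star,\xi)-\nabla f_i(x^\star)\|^2\le\sigma_i^2 .
$$

In option D we have $f_i=\frac1m\sum_{j=1}^m f_{ij}$, and the first inequality holds with $\xi$ a uniformly random index $j$.

Let $\sigma^2=\frac1n\sum_i\sigma_i^2$. By convention, $\sigma_i=0$ outside option C and $m=1$ outside option D.

### 3.2 Optimization over Networks

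The network is a connected graph on $n\ge2$ nodes, with neighborhoods $\mathcal N_i$ and edge weights $w_{ij}=w_{ji}>0$. The set $E$ contains both orientations of each edge. The Laplacian $\mathbf W$ is the symmetric matrix with

$$
y^\top\mathbf Wy=\tfrac12\sum_{(i,j)\in E}w_{ij}(y_i-y_j)^2 .
$$

Let $\Lambda$ be its largest eigenvalue, $\lambda$ its smallest positive eigenvalue, and $\mathbf W^\dagger$ its pseudoinverse. Put $w=\max w_{ij}$, $\rho=\Lambda/\lambda$ and $\rho_\infty=w/\lambda$. The effective resistances and the *load* of node $i$ are

$$
R_{ij}=(e_i-e_j)^\top\mathbf W^\dagger(e_i-e_j)\le\frac2\lambda,\qquad r_i=\frac1w\sum_{j\in\mathcal N_i}w_{ij}^2R_{ij}.
$$

We write $\bar r$ for the average load and $r_{\max}$ for the largest.

**Lemma 1 (Loads).** We have $\bar r<2$, and $\sum_ir_iy_i^2\le\frac7\lambda\,y^\top\mathbf Wy$ for all $y\perp\mathbf 1$.

*Proof.* Put $a_{ij}=\mathbf W^\dagger_{ii}-\mathbf W^\dagger_{ij}$. Then

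$$
R_{ij}=a_{ij}+a_{ji},\qquad \sum_{j\in\mathcal N_i}w_{ij}a_{ij}=(\mathbf W\mathbf W^\dagger)_{ii}=1-\tfrac1n,\qquad a_{ij}\ge0. \tag{2}
$$

For the last claim, note that $v=\mathbf W^\dagger e_i$ has $(\mathbf Wv)_j=-1/n$ for $j\ne i$. At a largest coordinate of $v$ we must have $(\mathbf Wv)_j\ge0$, so the largest coordinate is $v_i$.

Since $w_{ij}\le w$, every $y\in\mathbb R^n$ satisfies

$$
\sum_ir_iy_i^2\le\sum_{(i,j)\in E}w_{ij}a_{ij}(y_i^2+y_j^2).
$$

Taking $y=\mathbf 1$ gives $\bar r<2$. By $y_j^2\le2y_i^2+2(y_i-y_j)^2$ and (2), the right side is at most

$$
3\|y\|^2+\sum_{(i,j)\in E}w_{ij}R_{ij}(y_i-y_j)^2\le3\|y\|^2+\tfrac4\lambda\,y^\top\mathbf Wy .
$$

Finally, $\|y\|^2\le y^\top\mathbf Wy/\lambda$ when $y\perp\mathbf 1$. ∎

**Remark 2.** We have $r_{\max}=\mathcal O(1)$ in each of the following cases.

- *The diagonal of $\mathbf W^\dagger$ is constant*, as on vertex-transitive weighted graphs. Then $a_{ij}=a_{ji}$, and (2) gives $r_i<2$.
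- *The degrees are bounded.* By (2), $w_{ij}R_{ij}\le2$, so $r_i\le2|\mathcal N_i|$.
- *$\rho$ is bounded.* Indeed, $r_i\le2\mathbf W_{ii}/\lambda\le2\rho$.

In contrast, the center of an unweighted star has load $n-1$.

### 3.3 Unbiased Quantization

**Assumption 3.** For all $x$, we have $\mathbb E\,\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2$.

As in the original analysis, every call of $\mathcal Q$ uses fresh randomness.

## 4 Algorithm

**Algorithm 1.** Choose stepsizes $\eta,\theta>0$ and $\alpha=1/(\omega+1)$, and real numbers $\beta_i$. Start from any $x_i^0,\tilde x_i^0,h_i^0,z_i^0$ with $\sum_iz_i^0=0$. In iteration $k$, every node $i$ takes two steps.

*Primal step.* In option A,

$$
x_i^{k+1}=\arg\min_x\ f_i(x)+\tfrac{\beta_i}2\|x\|^2-\langle z_i^k,x\rangle .
$$

In the other options,

$$
x_i^{k+1}=\frac{x_i^k-\eta(g_i^k-z_i^k)}{1+\eta\beta_i}, \tag{3}
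$$

with the following gradient estimators.

- **Option B:** $g_i^k=\nabla f_i(x_i^k)$.
- **Option C:** $g_i^k=\nabla f_i(x_i^k,\xi_i^k)$ for a fresh sample $\xi_i^k$.
- **Option D:** $g_i^k=\nabla f_{ij}(x_i^k)-\nabla f_{ij}(\tilde x_i^k)+\nabla f_i(\tilde x_i^k)$ for a uniformly random $j$. The point $\tilde x_i^{k+1}$ is $x_i^k$ with probability $1/m$, and $\tilde x_i^k$ otherwise.

*Communication step.*

$$
\begin{aligned}
\Delta_{ij}^k&=h_i^k+\mathcal Q(x_i^{k+1}-h_i^k)\qquad(j\in\mathcal N_i),\\
h_i^{k+1}&=h_i^k+\alpha\,\mathcal Q(x_i^{k+1}-h_i^k),\\
z_i^{k+1}&=z_i^k-\theta\sum_{j\in\mathcal N_i}w_{ij}(\Delta_{ij}^k-\Delta_{ji}^k).
\end{aligned}
$$

We consider two versions. Each comes with a number $s$ that enters its rate.

| Version | $\beta_i$ | $s$ |
|---|---|---|
| original (Kovalev et al., 2020) | $0$ | $\max\{1,r_{\max}\}$ |
| balanced | $\frac\mu8(r_i-\bar r)$ | $1$ |

Since $\bar r<2$, both versions satisfy

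$$
\sum_i\beta_i=0,\qquad \frac{\mu r_i}{8s}-\frac\mu4\le\beta_i\le\frac{\mu r_i}8 . \tag{4}
$$

The proof uses no other property of the $\beta_i$.

**Implementation Details.** The loads depend only on the network and are computed once. When they are all equal, the two versions coincide. In options B–D, balancing only rescales the update. In option A, it requires the conjugate gradient of $f_i+\frac{\beta_i}2\|\cdot\|^2$ in place of that of $f_i$.

## 5 Convergence Analysis

We use the stepsizes

$$
\theta=\frac{\mu}{8\Lambda+48\,s\,\omega w},\qquad
\eta=\begin{cases}\frac1L&\text{(A, B)},\\[2pt] \min\Big\{\frac1{2L},\ \frac{\sqrt\epsilon}{4\sigma\sqrt{1+\omega}},\ \frac{\epsilon\theta\lambda}{16\sigma^2}\Big\}&\text{(C)},\\[2pt] \frac1{6L}&\text{(D)}.\end{cases} \tag{5}
$$

**Theorem 3.** Let Assumptions 1–3 hold, and run either version of Algorithm 1 with the stepsizes (5). Put $\chi=\rho+s\,\omega\rho_\infty$, so that $\chi=\rho+\omega\rho_\infty$ for the balanced version. Then accuracy $\epsilon$ holds for all $k\ge T$, where

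$$
\begin{aligned}
\textbf{Options A/B:}\quad&T=\mathcal O\big((\omega+\kappa\chi)\log\tfrac1\epsilon\big),\\
\textbf{Option C:}\quad&T=\tilde{\mathcal O}\Big(\omega+\chi\Big(\kappa+\frac{\sigma\sqrt{1+\omega}}{\sqrt\epsilon\,\mu}+\frac{\sigma^2\chi}{\epsilon\mu^2}\Big)\Big),\\
\textbf{Option D:}\quad&T=\mathcal O\big((m+\omega+\kappa\chi)\log\tfrac1\epsilon\big).
\end{aligned}
$$

Accuracy means $\sum_i\mathbb E\|x_i^k-x^\star\|^2\le\epsilon$ in options A, B and D, and $\frac1n\sum_i\mathbb E\|x_i^k-x^\star\|^2\le\epsilon$ in option C. The constants are absolute, and the initial error enters only inside the logarithm.

**Relation to the original statement.** For $s=\mathcal O(1)$, these are the rates and, up to constants, the stepsizes of Kovalev et al. On two points their Theorem 5 differs from the detailed statements in their appendix, and we follow the appendix.

- Option D uses $\eta=1/(6L)$, as in their Theorem 19.
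- The guarantee for option C is averaged over the nodes. It implies the bound on the average iterate in their Corollary 17. Replacing $\epsilon$ by $\epsilon/n$ gives a bound at each node. Some such loss is necessary, since one node may carry all the noise, $\sigma_i^2=n\sigma^2$.

**Where the original proof fails.** Their Lemma 10 bounds the variance of the dual step by

$$
4\theta^2\omega w\sum_i\big(\|x_i^{k+1}-x^\star\|^2+\|h_i^k-x^\star\|^2\big).
$$

Its proof treats $\mathbf W^\dagger_{ii}-\mathbf W^\dagger_{ij}$ as symmetric in $i$ and $j$, which it need not be.

For an example, take an unweighted star and a quantizer with equality in Assumption 3. Let all $x_i^{k+1}$ and $h_i^k$ equal $x^\star$, except that $\|h_i^k-x^\star\|=1$ at the center. By (9) below, the variance is $\theta^2\omega(n-1)$. This exceeds the claimed $4\theta^2\omega$ once $n\ge6$.

## 6 Divergence without Balancing

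No other argument can close this gap.

**Theorem 4.** Fix $0<c_0\le c_1$ and $0<b\le1$. There are a network, quadratic functions satisfying Assumption 1, a quantizer satisfying Assumption 3 and an initialization with the following property. The original option B, run with $\eta=b/L$ and any

$$
\theta\in\Big[\frac{c_0\,\mu}{\Lambda+\omega w},\ \frac{c_1\,\mu}{\Lambda+\omega w}\Big], \tag{6}
$$

satisfies $\sup_k\sum_i\mathbb E\|x_i^k-x^\star\|^2=\infty$.

Option C with exact gradients and option D with $m=1$ coincide with option B, so they diverge too. The proof is in Appendix B.

The instance is large and its quantizer is built for the purpose, so it says nothing about sparsification or dithering in particular. We also leave open whether the claimed rates hold for the original option A on all networks, and for the original method on the star. The balanced method attains them in both cases.

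## Appendix A. Convergence Proof

Subtract $x^\star$ from $x_i,\tilde x_i,h_i$, subtract $\nabla f_i(x^\star)$ from all gradients at node $i$, and subtract $\nabla f_i(x^\star)+\beta_ix^\star$ from $z_i$. The updates keep their form, and $\sum_iz_i^0=0$ still holds because $\sum_i\beta_i=0$. We may therefore assume

$$
x^\star=0,\qquad\nabla f_i(0)=0\quad\text{for all }i.
$$

We drop the index $k$ and mark the next iterate with $+$. Let $\mathbf X=[x_1,\dots,x_n]$ and $\mathbf Z=[z_1,\dots,z_n]$. Matrices carry the Frobenius inner product and norm, and $\|\mathbf Z\|^2_{\mathbf W^\dagger}=\langle\mathbf Z\mathbf W^\dagger,\mathbf Z\rangle$.

**Lemma 5 (Communication step).** In every iteration $\mathbf Z\mathbf 1=0$. Conditionally on everything before the communication step,

$$
\mathbb E\|\mathbf Z^+\|_{\mathbf W^\dagger}^2\le\|\mathbf Z\|_{\mathbf W^\dagger}^2-2\theta\langle\mathbf X^+,\mathbf Z\rangle+\theta^2\Lambda\|\mathbf X^+\|^2+2\theta^2\omega w\sum_ir_i\big(\|x_i^+\|^2+\|h_i\|^2\big), \tag{7}
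$$

$$
\mathbb E\|h_i^+\|^2\le(1-\alpha)\|h_i\|^2+\alpha\|x_i^+\|^2. \tag{8}
$$

*Proof.* With $\delta_{ij}=\Delta_{ij}-x_i^+$, the dual update is

$$
\mathbf Z^+=\mathbf Z-\theta\mathbf X^+\mathbf W-\theta\sum_{(i,j)\in E}w_{ij}\,\delta_{ij}(e_i-e_j)^\top .
$$

It preserves $\mathbf Z\mathbf 1=0$, so $\mathbf Z\mathbf W^\dagger\mathbf W=\mathbf Z$. The $\delta_{ij}$ are independent and centered. Hence

$$
\mathbb E\|\mathbf Z^+\|_{\mathbf W^\dagger}^2=\|\mathbf Z-\theta\mathbf X^+\mathbf W\|_{\mathbf W^\dagger}^2+\theta^2\sum_{(i,j)\in E}w_{ij}^2R_{ij}\,\mathbb E\|\delta_{ij}\|^2. \tag{9}
$$

Expanding the first term and using $\mathbb E\|\delta_{ij}\|^2\le2\omega(\|x_i^+\|^2+\|h_i\|^2)$ gives (7). Since $\alpha^2\omega=\alpha(1-\alpha)$,

$$
\mathbb E\|h_i^+\|^2\le\|(1-\alpha)h_i+\alpha x_i^+\|^2+\alpha(1-\alpha)\|x_i^+-h_i\|^2,
$$

and this equals the right side of (8). ∎

From now on, $\theta$ may be any positive number not exceeding its value in (5). We need only $\eta\le\frac1L$ in options A and B, $\eta\le\frac1{2L}$ in C, and $\eta\le\frac1{6L}$ in D. Define

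$$
\eta_i=\frac\eta{1+\eta\beta_i}\le\frac{4\eta}3,\qquad\tau=\min\Big\{\frac\alpha2,\ \frac1{2m},\ \frac{\eta\theta\lambda}2\Big\}\le\frac{\eta\mu}4 .
$$

In option D, let $S_i(x)=\frac1m\sum_j\|\nabla f_{ij}(x)-\nabla f_{ij}(0)\|^2$ and $V_i=4mS_i(\tilde x_i)$. Otherwise let $V_i=0$. Put

$$
P_i=\Big(\frac1\eta-\frac\mu2\Big)\|x_i\|^2+\eta_iV_i\quad\text{(B, C, D)},\qquad P_i=0\quad\text{(A)}.
$$

**Lemma 6 (Primal step, all options).** Conditionally on the current iterates,

$$
\mathbb E\Big[P_i^+-2\langle x_i^+,z_i\rangle+\big(\tfrac\mu2+\beta_i\big)\|x_i^+\|^2\Big]\le(1-\tau)P_i-\eta_i\|z_i\|^2+3\eta\sigma_i^2. \tag{10}
$$

*Proof.* Consider first options B–D, and let $B_i=B_{f_i}(x_i,0)$. We claim that

$$
\mathbb E\big[\|g_i\|^2+V_i^+\big]\le\tfrac2\eta B_i+\big(1-\tfrac1{2m}\big)V_i+2\sigma_i^2. \tag{11}
$$

In option B this follows from $\|g_i\|^2\le2LB_i$, and in option C from $\mathbb E\|g_i\|^2\le4LB_i+2\sigma_i^2$. In option D, $g_i$ is $\nabla f_{ij}(x_i)-\nabla f_{ij}(0)$ minus the centered version of $\nabla f_{ij}(\tilde x_i)-\nabla f_{ij}(0)$. Thus

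$$
\mathbb E\|g_i\|^2\le2S_i(x_i)+2S_i(\tilde x_i),\qquad\mathbb EV_i^+=4S_i(x_i)+4(m-1)S_i(\tilde x_i).
$$

Adding these and using $S_i(x_i)\le2LB_i$ proves (11).

Strong convexity gives $\langle\nabla f_i(x_i),x_i\rangle\ge B_i+\frac\mu2\|x_i\|^2$. As $g_i$ is unbiased, (11) yields

$$
\mathbb E\big[\|x_i/\eta-g_i\|^2+V_i^+\big]\le\frac{1-\eta\mu}{\eta^2}\|x_i\|^2+(1-\tau)V_i+2\sigma_i^2. \tag{12}
$$

The update (3) says that $x_i^+/\eta_i-z_i=x_i/\eta-g_i$. Square this and multiply by $\eta_i$:

$$
\Big(\frac1\eta+\beta_i\Big)\|x_i^+\|^2-2\langle x_i^+,z_i\rangle+\eta_i\|z_i\|^2=\eta_i\|x_i/\eta-g_i\|^2 .
$$

Now add $\eta_iV_i^+$ to both sides and apply (12). This gives (10), because $\beta_i\ge-\mu/4$ implies

$$
\eta_i\,\frac{1-\eta\mu}{\eta^2}\le\frac{1-\eta\mu}{\eta(1-\eta\mu/4)}\le\frac1\eta-\frac{3\mu}4\le(1-\tau)\Big(\frac1\eta-\frac\mu2\Big).
$$

In option A we have $\nabla f_i(x_i^+)+\beta_ix_i^+=z_i$, so $x_i^+$ is a fixed point of the option B update. Apply (10) for option B at this point. The two values of $P_i$ are then equal and nonnegative, so both terms can be dropped. ∎

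**Theorem 7 (Contraction, all options).** The function

$$
\Psi=\frac1\theta\|\mathbf Z\|_{\mathbf W^\dagger}^2+\sum_iP_i+\frac{4\theta\omega w}\alpha\sum_ir_i\|h_i\|^2
$$

satisfies

$$
\mathbb E\Big[\Psi^++\frac\mu8\|\mathbf X^+\|^2\Big]\le(1-\tau)\Psi+3n\eta\sigma^2 .
$$

*Proof.* Divide (7) by $\theta$. For every $i$, add (10) and $4\theta\omega wr_i/\alpha$ times (8), and take expectations. The inner products cancel, and the $P_i$ contract by $1-\tau$. Three kinds of terms remain.

*Terms in $h_i$.* The coefficient of $\|h_i\|^2$ on the right is $(1-\frac\alpha2)\,4\theta\omega wr_i/\alpha$, and $\frac\alpha2\ge\tau$.

*Terms in $x_i^+$.* Collected on the left, $\|x_i^+\|^2$ has the coefficient

$$
\frac\mu2+\beta_i-\theta\Lambda-6\theta\omega wr_i\ \ge\ \frac\mu2+\beta_i-\frac\mu8-\frac{\mu r_i}{8s}\ \ge\ \frac\mu8,
$$

by (5) and (4).

*Terms in $z_i$.* Let $y_1,\dots,y_n$ be the columns of $\mathbf Z\mathbf W^\dagger$. The rows of this matrix are orthogonal to $\mathbf 1$. By (4) and Lemma 1, applied to each row,

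$$
\sum_i\frac{\|y_i\|^2}{\eta_i}\le\sum_i\Big(\frac1\eta+\frac{\mu r_i}8\Big)\|y_i\|^2\le\Big(\frac1\eta+\frac{7\mu}8\Big)\frac{\|\mathbf Z\|_{\mathbf W^\dagger}^2}\lambda\le\frac2{\eta\lambda}\|\mathbf Z\|_{\mathbf W^\dagger}^2 .
$$

Since $\|\mathbf Z\|_{\mathbf W^\dagger}^2=\sum_i\langle z_i,y_i\rangle$, the Cauchy–Schwarz inequality gives

$$
\sum_i\eta_i\|z_i\|^2\ge\frac{\eta\lambda}2\|\mathbf Z\|_{\mathbf W^\dagger}^2\ge\frac\tau\theta\|\mathbf Z\|_{\mathbf W^\dagger}^2 .
$$

So the first term of $\Psi$ also contracts by $1-\tau$. ∎

**Proof of Theorem 3.** With the stepsizes (5),

$$
\frac1\tau\le\max\Big\{2(\omega+1),\ 2m,\ \frac{96\chi}{\eta\mu}\Big\}. \tag{13}
$$

In options A, B and D, Theorem 7 gives $\mathbb E\|\mathbf X^k\|^2\le\frac8\mu(1-\tau)^k\Psi^0$ for $k\ge1$. This is at most $\epsilon$ once $k\ge\frac1\tau\log\frac{8\Psi^0}{\mu\epsilon}$.

In option C we have $\Psi\ge\frac3{4\eta}\|\mathbf X\|^2$, so iterating Theorem 7 gives

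$$
\frac1n\mathbb E\|\mathbf X^k\|^2\le\frac{4\eta}{3n}(1-\tau)^k\Psi^0+\frac{4\eta^2\sigma^2}\tau .
$$

The last term equals $\max\{8\eta^2\sigma^2(\omega+1),\ 8\eta\sigma^2/(\theta\lambda)\}$, which is at most $\epsilon/2$ by (5). The first term is at most $\epsilon/2$ once $k\ge\frac1\tau\log\frac{8\eta\Psi^0}{3n\epsilon}$.

Substituting $\eta$ from (5) into (13) gives the stated bounds. ∎

## Appendix B. Divergence Proof

We build a network with two classes of nodes, *hubs* and *core nodes*. The quantization noise of each class excites the other, and one round trip amplifies the mean-square error. Put

$$
\gamma=\frac{c_0^{3/2}}{16\pi(1+c_0)(2+3/c_0)^2}.
$$

Fix an integer $K>4/\gamma^2$, and let $M=4K^3$ and $N=KM$, so that $\sqrt N=2K^2$. The network depends only on $K$. We choose $\omega$ large afterwards.

### B.1 The Instance

**Network.** There are four kinds of nodes.

- *Core nodes* $(p,q)\in[N/2]\times[N]$. For each $p$, they form a clique with unit weights.
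- *Hubs* $(q,l)\in[N]\times[K]$. Hub $(q,l)$ has a unit edge to core node $(p,q)$ for every $p$.
- *Relays*, one for each hub $v$ and clique $p$. This relay has a unit edge to $v$, and an edge of weight $1/\sqrt N$ to each node of clique $p$.
- $M$ *padding nodes*.

So far, relays have weighted degree $1+2K^2$, core nodes $N-1+K+2K^3$, and hubs $N$. We raise these degrees to $M$, $N+M-1$ and $N+M-1$, respectively. Each deficit lies in $(0,M]$, and we spread it equally over edges to the $M$ padding nodes. The resulting graph is connected and has $w=1$.

**Functions.** Assign to each node $v$ a set $U_v$ of nodes.

- For a hub, $U_v$ consists of its relays and all core nodes.
- For a core node, $U_v$ consists of $v$ and its $K$ adjacent hubs.
- For all other nodes, $U_v$ is empty.

Let $\mu=1$ and $L=bM\omega\ge1$, so that $\eta=1/(M\omega)$. Set $A_{iv}=1$ if $i\in U_v$, and $A_{iv}=L$ otherwise. On $\mathbb R^d=\mathbb R^n\times\mathbb R^n$, define

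$$
f_i(y,y')=\frac12\sum_vA_{iv}\,y_v^2+\frac12\|y'\|^2 .
$$

Assumption 1 holds, and $x^\star=0$.

**Quantizer and initialization.** With a fair random sign, let

$$
\mathcal Q(y,y')=\Big(y\pm\sqrt\omega\,\|y\|\frac{y'}{\|y'\|},\ y'\Big),
$$

and let $\mathcal Q(y,0)=(y,0)$. Assumption 3 holds. Start from $x_i^0=z_i^0=0$ and $h_i^0=(e_i,e_i)$.

The second blocks evolve deterministically. Those of $x_i^k$ and $z_i^k$ stay zero, and that of $h_i^k$ is $(1-\alpha)^ke_i\neq0$. Let $u_i^k$ be the first block of $x_i^{k+1}-h_i^k$. Every quantization error of node $v$ in iteration $k$ therefore equals $\pm\sqrt\omega\,\|u_v^k\|$ in coordinate $v$ of the first block, and zero elsewhere.

### B.2 Response to One Error

An error on the edge $(v,j)$ propagates in coordinate $v$ according to a linear recursion in $\mathbb R^n$. With $\mathbf A=\operatorname{diag}(A_{iv})_{i}$, it is

$$
\begin{aligned}
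\mathsf x^{k+1}&=(\mathbf I-\eta\mathbf A)\mathsf x^k+\eta\mathsf z^k,&\qquad\mathsf z^{k+1}&=\mathsf z^k-\theta\mathbf W\mathsf x^{k+1},\\
\mathsf u^k&=\mathsf x^{k+1}-\mathsf h^k,&\mathsf h^{k+1}&=\mathsf h^k+\alpha\mathsf u^k,
\end{aligned} \tag{14}
$$

started from $\mathsf x^0=\mathsf h^0=0$ and $\mathsf z^0=e_v-e_j$.

We *mark* two kinds of unit edges $(v,j)$. To each we attach unit vectors $\iota,o$ and numbers $D,J$.

| Marked edge $(v,j)$ | $\iota$ | $o$ is the normalized indicator of | $D$ | $J$ |
|---|---|---|---|---|
| hub $v$ to its relay for clique $p$ | $e_j$ | clique $p$ | $M$ | $1$ |
| core node $v$ to another node of its clique | $e_v$ | the $K$ hubs adjacent to $v$ | $N+M-1$ | $\sqrt K$ |

In both cases, the restriction of $e_v-e_j$ to $U=U_v$ is $\pm\iota$. By the choice of degrees, the principal submatrix $\mathbf W_U$ satisfies

$$
\mathbf W_U\,\iota=D\iota-Jo,\qquad\mathbf W_U\,o=Do-J\iota,\qquad J^2M\le D\le2J^2M. \tag{15}
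$$

**Lemma 8 (Gain of a marked edge).** If $\omega$ is large enough, then for every $\theta$ in (6) and every marked edge,

$$
\Gamma_{vj}:=\theta^2\omega\sum_{k\ge0}\langle o,\mathsf u^k\rangle^2\ge\frac\gamma{J^2M}.
$$

*Proof.* There are finitely many marked edges, and $\Lambda$ is fixed. By compactness, it suffices to prove $\liminf\Gamma_{vj}\ge2\gamma/(J^2M)$ along any sequence with $\omega\to\infty$ and $\theta\omega\to c\in[c_0,c_1]$.

Eventually $\theta\le1/(8\Lambda)$. Theorem 7, applied without quantization, then shows that the solution of (14) decays geometrically. For $|\zeta|=1$ put

$$
\hat{\mathsf x}=\sum_{k\ge0}\mathsf x^{k+1}\zeta^k,\qquad\hat{\mathsf z}=\sum_{k\ge0}\mathsf z^k\zeta^k,\qquad\hat{\mathsf u}=\sum_{k\ge0}\mathsf u^k\zeta^k .
$$

The recursion becomes

$$
\big((1-\zeta)\mathbf I+\eta\zeta\mathbf A\big)\hat{\mathsf x}=\eta\hat{\mathsf z},\qquad(1-\zeta)\hat{\mathsf z}=\mathsf z^0-\theta\zeta\mathbf W\hat{\mathsf x},\qquad\hat{\mathsf u}=\frac{1-\zeta}{1-\zeta+\alpha\zeta}\,\hat{\mathsf x}.
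$$

Eliminating $\hat{\mathsf z}$ gives $\mathbf T(\theta\hat{\mathsf x})=\mathsf z^0$, where

$$
\mathbf T=\zeta\mathbf W+\frac{(1-\zeta)^2}{\eta\theta}\mathbf I+\frac{\zeta(1-\zeta)}\theta\mathbf A .
$$

Take $\zeta=e^{-\mathrm i\varphi/\omega}$ with $\varphi>0$ fixed, so that $\omega(1-\zeta)\to\mathrm i\varphi$. Since $L\to\infty$, the diagonal entries of $\mathbf T$ outside $U$ tend to infinity in modulus. All other entries stay bounded. The $U\times U$ block tends to

$$
\mathbf W_U+\frac{\mathrm i\varphi-M\varphi^2}{c}\,\mathbf I,
$$

which is invertible because $\mathbf W_U$ is real and symmetric. By the Schur complement formula, $\mathbf T^{-1}$ tends to the inverse of this block, extended by zeros. Hence (15) gives

$$
|\langle o,\theta\hat{\mathsf u}\rangle|^2\ \longrightarrow\ \frac{\varphi^2}{1+\varphi^2}\cdot\frac{J^2}{|\nu^2-J^2|^2},\qquad\nu=D+\frac{\mathrm i\varphi-M\varphi^2}c .
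$$

Consider the interval of $\varphi>0$ on which $D\le M\varphi^2/c\le D+J$. Since $D+J\le3J^2M$, its length is

$$
\sqrt{\frac cM}\cdot\frac J{\sqrt{D+J}+\sqrt D}\ge\frac{\sqrt c}{4M}.
$$

On this interval, $c\le\varphi^2\le3cJ^2$ and $|\nu|^2\le J^2(1+3/c)$. The limit above is therefore at least $\frac c{1+c}\,J^{-2}(2+3/c)^{-2}$. Parseval's identity and Fatou's lemma now yield

$$
\liminf\Gamma_{vj}=\liminf\frac1{2\pi}\int_{-\pi\omega}^{\pi\omega}|\langle o,\theta\hat{\mathsf u}\rangle|^2\,d\varphi\ \ge\ \frac{c^{3/2}}{8\pi(1+c)(2+3/c)^2}\cdot\frac1{J^2M}.
$$

The right side increases with $c$, and equals $2\gamma/(J^2M)$ at $c=c_0$. ∎

### B.3 Proof of Theorem 4

Fix $\omega$ as in Lemma 8, and suppose that $\mathbb E\|\mathbf X^k\|^2$ is bounded. By (8), the sequences $\mathbb E\|h_i^k\|^2$ are bounded, and hence so are the $\mathbb E\|u_i^k\|^2$. For $0<t<1$, the sums

$$
F_{\rm hub}(t)=\sum_{k\ge0}t^k\sum_{i\text{ hub}}\mathbb E\|u_i^k\|^2,\qquad F_{\rm core}(t)=\sum_{k\ge0}t^k\sum_{i\text{ core}}\mathbb E\|u_i^k\|^2
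$$

are then finite. They are positive because $u_i^0=-e_i$.

By linearity, the vector $\big((u_i^k)_v\big)_{i\in[n]}$ is a deterministic vector plus a linear combination, with deterministic coefficients, of the earlier quantization errors of node $v$. The error made on a marked edge $(v,j)$ in iteration $l<k$ has second moment $\omega\,\mathbb E\|u_v^l\|^2$. Its coefficient is $-\theta\,\mathsf u_{vj}^{k-l-1}$, where $\mathsf u_{vj}$ is the response (14) for that edge.

Every error carries a fresh fair sign, so the errors are centered and pairwise uncorrelated. Their contributions to the second moments therefore add up. Keep only the marked edges that leave hubs. Their vectors $o=o_{vj}$ are unit vectors supported on core nodes, so

$$
F_{\rm core}(t)\ge G_{\rm hub}(t)\,F_{\rm hub}(t),\qquad 
G_{\rm hub}(t)=\min_{v\text{ hub}}\ \sum_{j:\,(v,j)\text{ marked}}\theta^2\omega\sum_{k\ge0}t^{k+1}\langle o_{vj},\mathsf u_{vj}^k\rangle^2 .
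$$

In the same way, $F_{\rm hub}(t)\ge G_{\rm core}(t)\,F_{\rm core}(t)$, where $G_{\rm core}$ is the corresponding minimum over core nodes. Hence $G_{\rm hub}(t)\,G_{\rm core}(t)\le1$.

There are $N/2$ marked edges leaving each hub, and $N-1$ leaving each core node. Letting $t\uparrow1$ and applying Lemma 8, we obtain

$$
1\ \ge\ \Big(\frac N2\cdot\frac\gamma M\Big)\Big((N-1)\frac\gamma{KM}\Big)\ \ge\ \frac{K\gamma^2}4\ >\ 1 .
$$

This contradiction shows that $\mathbb E\|\mathbf X^k\|^2$ is unbounded. ∎
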